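# Approximate regularized Lagrangian duality for vector-valued quadratic problems with sparse nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized Lagrangian dual, in which linear equalities are not relaxed, for an arbitrary dense quadratic objective and any number of nonconvex quadratic constraints. We assume feasibility, and that a nonnegative combination of the constraint Hessians is positive definite on the kernel of the equalities. Suppose that the constraints have pathwidth $k$ and that each variable is replaced by a vector with $O((k+1)/\varepsilon^3)$ components, which does not change the dual. We prove that the duality gap is then at most $\varepsilon$ times the range of the objective, with all constraints satisfied exactly. The bound does not depend on the number of variables or constraints, and its linear growth in $k$ is optimal. For treewidth $k$, $O((k+\ln\ln\nu+\ln(1/\varepsilon))/\varepsilon^2)$ components suffice, where $\nu$ counts variables and equalities. For ellipsoidal constraints with Slater margin $\delta$, the original scalar problem has relative gap $O((k+1)/\delta)$ and $O((k+\ln\ln\nu)/\delta)$ in the two cases. Conversely, every graph supports a problem whose gap grows polynomially with its treewidth.

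**Keywords** Nonconvex quadratic optimization · Regularized Lagrangian · Duality gap · Hidden convexity · Low-rank solutions · Pathwidth · Treewidth

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 90C46

## 1 Introduction

We are concerned with the problem

$$(QP)\quad \min\ f(x)=x^TAx+2a^Tx+\alpha\quad\text{s.t.}\quad g_i(x)=x^TB_ix+2b_i^Tx+\beta_i\le0,\ i=1,\dots,m,\quad Hx=d,$$

where $A,B_i$ are symmetric $n\times n$ matrices, possibly indefinite, and $H\in\mathbb R^{p\times n}$. Its regularized Lagrangian dual [15,18] is

$$(DP)\quad \sup_{\lambda\in\mathbb R^m_+}\ \inf_{Hx=d}\Big\{f(x)+\sum_i\lambda_ig_i(x)\Big\}.$$

For $m=1$, Jeyakumar and Li [15] showed that, apart from a degenerate case, Slater's condition characterizes the constraints for which duality holds for *every* objective. Their proof rests on the convexity theorem of Dines [13].

With several constraints, duality for every objective is exceptional [2]. For instance, minimize $f=x_1x_2+x_1x_3+x_2x_3$ subject to $f\le0$ and $x_1^2=x_2^2=x_3^2=1$. The objective equals $-1$ on the whole feasible set, while the dual value is $-3/2$. The gap disappears, however, if the $x_j$ may be vectors in the plane.

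This leads to the problem of *order* $r$, in which each variable has $r$ components:

$$(QP_r)\quad \min\ f(x)+\sum_{l=2}^r y_l^TAy_l\quad\text{s.t.}\quad g_i(x)+\sum_{l=2}^r y_l^TB_iy_l\le0,\quad Hx=d,\quad Hy_l=0.$$

Its regularized dual is $(DP)$ for every $r$. Such problems occur in quadratic matrix programming [5], in distance geometry [4] and in low-rank methods for semidefinite programming [8]. We ask which constraints make a *fixed* order sufficient for near-duality, whatever the objective and however large the problem.

Earlier work gives three kinds of answer.

- **General constraints.** Order $O(\sqrt m)$ gives exact duality [4,5,23]. For positive semidefinite constraint matrices, order $O(\varepsilon^{-2}\ln m)$ suffices if small violations are accepted [26].
- **Sparse objective and constraints.** Bounded order gives exact duality if the constraints and the objective *together* have bounded treewidth [17,19]. See [16] for recent exactness results on sparse problems.
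- **Dense objective.** Dimension-free bounds are known for decoupled constraints, such as products of spheres or of Stiefel manifolds [3,7,20], with an extension to certain entrywise constraints in [28]. For convex constraints and $r=1$, the ratio is bounded in the separable case [22] and grows like $\ln m$ in general [21,27]. Bounds in terms of the graph of the objective appear in [1].

Our aim is to treat a dense objective together with coupled, nonconvex constraints. Define the *constraint graph* $\mathcal G$ on the $\nu=n+p$ variables and equalities. Two variables $j\ne j'$ are adjacent if $(B_i)_{jj'}\ne0$ for some $i$, and an equality is adjacent to the variables that it contains. The objective and the vectors $b_i$ play no part in $\mathcal G$. Write $\mathrm{pw}$ and $\mathrm{tw}$ for its pathwidth and treewidth. Throughout we assume:

**(A)** $(QP)$ is feasible, and $\sum_i\lambda_iB_i$ is positive definite on $\ker H$ for some $\lambda\ge0$.

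Let $v(\cdot)$ denote optimal values, and let $\Delta_r$ be the maximum minus the minimum of the objective of $(QP_r)$ over its feasible set.

The main result (Theorem 4.2) is that, for an absolute constant $C$, every $\varepsilon\in(0,1]$ and every objective,

$$0\le v(QP_r)-v(DP)\le\varepsilon\Delta_r$$

as soon as

$$r\ \ge\ C\min\Big\{\frac{\mathrm{pw}+1}{\varepsilon^3},\ \frac{\mathrm{tw}+\ln\ln(\nu+15)+\ln(1/\varepsilon)}{\varepsilon^2}\Big\}.\tag{1.1}$$

Thus, for multistage problems, the required order does not depend on the horizon. By comparison, random projection with a union bound requires order $\varepsilon^{-2}(\mathrm{tw}+\ln\nu)$.

For convex constraints we deduce a bound for $(QP)$ itself that is linear in the pathwidth (Corollary 4.1). We then show that linear growth cannot be improved, and that no graph of large treewidth admits a small bound (Theorem 5.1). We do not know whether the term $\ln\ln\nu$ is necessary. The powers of $\varepsilon$ and the constants have not been optimized.

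The difficulty is that a random projection distorts some constraints when the problem is large, and a local repair propagates through the others. We perform many repairs on nested regions and average them. The regions are level sets of a maximal function, and the estimate for them is that of Coifman and Rochberg [10]. Propagation is controlled by a time-varying form of the Hankel bound of Boyd and Doyle [6]. Truncation inside a subspace is a familiar device in extensions of Grothendieck's theorem [24]; see [29] for a recent related result on Laakso graphs. Here the truncation must lose only a factor $1+\varepsilon$.

## 2 Regularized duality and the constraint graph

In this section we express $(DP)$ as a semidefinite program and translate sparsity into a property of subspaces.

The letters $C,c$ denote positive absolute constants, and $P_L$ is the orthogonal projection onto $L$. A *tree decomposition* assigns a bag of vertices to each node of a tree. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must form a subtree. Its width is the largest bag size minus one. Treewidth is the least possible width, and pathwidth is the least width when the tree is a path. For treewidth we may take a tree with at most $2\nu$ nodes and maximum degree three.

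Put $E=\{(x_0,x):Hx=x_0d\}$, and let

$$\tilde A=\begin{pmatrix}\alpha&a^T\\a&A\end{pmatrix},\qquad \tilde B_i=\begin{pmatrix}\beta_i&b_i^T\\b_i&B_i\end{pmatrix},$$

$$\mathcal S=\{Z\succeq0:\ \operatorname{range}Z\subseteq E,\ Z_{00}=1,\ \operatorname{tr}(\tilde B_iZ)\le0\ \text{for all } i\}.$$

Let $\mathcal S_r$ consist of the matrices in $\mathcal S$ of rank at most $r$.

**Lemma 2.1** *The set $\mathcal S$ is compact, and*

$$v(DP)=\min_{Z\in\mathcal S}\operatorname{tr}(\tilde AZ).$$

*The objective values of $(QP_r)$ are the numbers $\operatorname{tr}(\tilde AZ)$ with $Z\in\mathcal S_r$.*

*Proof* By (A), the form $\sum_i\lambda_i\tilde B_i+tx_0^2$ is positive definite on $E$ for some $\lambda\ge0$ and $t$. Hence $\mathcal S$ is compact.

Problem $(DP)$ maximizes $t$ subject to $\lambda\ge0$ and $\tilde A+\sum_i\lambda_i\tilde B_i-tx_0^2\succeq0$ on $E$. This is the dual of the stated semidefinite program. It is strictly feasible, so the two values agree.

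Finally, $Z\in\mathcal S_r$ factors as $XX^T$, where $X$ has $r$ columns and its row $0$ is $(1,0,\dots,0)$. The columns of $X$ give a feasible point of $(QP_r)$, and conversely. □

**Definition 2.1** A *tree arrangement of dimension $\kappa$* in a finite-dimensional space $\mathcal V$ is a family of nonzero subspaces $L_v$ of dimension at most $\kappa$ that span $\mathcal V$. They are indexed by the nodes of a tree of maximum degree three. For each edge $vv'$, the spans of the subspaces on its two sides must intersect in $L_v\cap L_{v'}$.

**Lemma 2.2** *A decomposition of $\mathcal G$ of width $k$, on a tree of maximum degree three, yields an arrangement of dimension $2k+3$ in $E^*$ on the same tree. Each $L_v$ contains $x_0$ and the variables in the bag of $v$.*

*Proof* Assign each nonzero term $H_{lj}x_j$ of equality $l$ to a node whose bag contains $l$ and $j$. Assign the term $-d_lx_0$ to a node whose bag contains $l$. For an edge $vv'$, let $s_l(v,v')$ be the sum of the terms of equality $l$ assigned to the $v'$-side. On $E$ we have $s_l(v,v')=-s_l(v',v)$.

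Let $L_v$ be spanned by $x_0$, the variables in the bag, and the functionals $s_l(v,v')$ with $l$ in the bag and $v'$ adjacent to $v$. For fixed $l$, the sum of these at most three functionals is a combination of $x_0$ and the bag variables. Hence $\dim L_v\le2k+3$.

Fix an edge $vv'$. Let $S\subseteq L_v\cap L_{v'}$ be spanned by $x_0$, the variables in both bags, and the $s_l(v,v')$ with $l$ in both bags. Suppose that $S$ annihilates $z\in E$. Then $s_l(v,v')$ vanishes at $z$ for every $l$, since an equality that is not in both bags has all its terms on one side.

Write $z=z'+z''$, keeping in $z'$ the variables of the $v$-side and in $z''$ those of the $v'$-side. Both parts lie in $E$. All subspaces on the $v'$-side annihilate $z'$, and all those on the $v$-side annihilate $z''$. A functional belonging to both spans therefore vanishes at $z$, and so lies in $S$. □

The next lemma is a form of positive semidefinite completion [14,17].

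**Lemma 2.3** *Let $(L_v)$ be a tree arrangement of dimension $\kappa$.*

(i) *Linear maps on the $L_v$ that agree on $L_v\cap L_{v'}$ for every edge $vv'$ extend to a linear map on $\mathcal V$.*

(ii) *If a quadratic form $R$ is nonnegative on every $L_v$, there is a linear map $V:\mathcal V\to\mathbb R^\kappa$ with $|Vu|^2=R(u)$ on every $L_v$.*

*Proof* Order the nodes so that each one after the first has an earlier neighbour. Each new subspace meets the span of the earlier ones only within that neighbour's subspace. This gives (i).

For (ii), represent $R$ on each $L_v$ by a map into $\mathbb R^\kappa$. On an intersection $L_v\cap L_{v'}$, the two representations differ by an orthogonal transformation. Rotate the maps successively so that they agree, and apply (i). □

## 3 Truncation along paths and trees

In this section we replace a Gaussian projection by a nearby map that has almost no expansion on any subspace of an arrangement.

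Let $\mathcal V$ be Euclidean, and let $G:\mathcal V\to\mathbb R^r$ have independent $N(0,1/r)$ entries. Then $\mathbb E|Gu|^2=|u|^2$ and $\mathbb E|Gu|^4\le3|u|^4$. We use the standard bound [12]: if $\dim L\le\kappa$ and $\rho=1+(\sqrt\kappa+\theta)/\sqrt r$ with $\theta\geq0$, then

$$\mathbb P(\|GP_L\|>\rho)\le e^{-\theta^2/2}.\tag{3.1}$$

For $\theta\ge1$ this gives $\mathbb P(\|GP_L\|>\rho+y)\le e^{-\theta^2/2-y}$ for all $y\geq0$. Integrating,

$$\mathbb E\big[\|GP_L\|^2;\ \|GP_L\|>\rho\big]\le5\rho^2e^{-\theta^2/2}.\tag{3.2}$$

**Theorem 3.1** (Truncation Theorem) *Let $(L_v)$ be a tree arrangement of dimension $\kappa$ with $T$ nodes, and let $0<\varepsilon\le1$. Suppose that either*

(i) *the tree is a path and $r\ge C\kappa/\varepsilon^3$, or*

(ii) *$r\ge C(\kappa+\ln\ln(T+15)+\ln(1/\varepsilon))/\varepsilon^2$.*

*Then there is a random linear map $Y:\mathcal V\to\mathbb R^r$ such that, for every $v$ and every $u\in L_v$,*

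$$|Yu|\le(1+\varepsilon)|u|\ \text{ surely},\qquad \mathbb E|(Y-G)u|^2\le\varepsilon^2|u|^2.\tag{3.3}$$

Part (i) needs two lemmas. An *interval* is a set of consecutive indices in $\{1,\dots,T\}$. Given masses $\mu_t>0$, we write $\mu(I)$ for the mass of $I$ and $\mu[s,t]$ for that of $\{s,\dots,t\}$.

**Lemma 3.1** *Let $\phi_t\ge0$, and let $M_t$ be the largest $\mu$-average of $\phi$ over an interval containing $t$. For $\eta>0$ and every interval $I$,*

$$\mu\{M\ge\eta\}\le\frac2\eta\sum_t\mu_t\phi_t,\qquad \mu(I\cap\{M\ge\eta\})\le\frac4\eta\,\mu(I)\min_I M.$$

*Proof* Cover the set in question by a minimal family of intervals with average at least $\eta$. No point is covered more than twice, so the union $U$ satisfies $\eta\mu(U)\le2\sum_U\mu_t\phi_t$. This proves the first bound.

For the second, put $M_I=\min_IM$. The set $U\cup I$ is an interval containing $I$, so $\eta\mu(U)\le2M_I(\mu(U)+\mu(I))$. This gives the bound when $M_I\le\eta/4$. Otherwise the bound is trivial. □

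Now let $L_1,\dots,L_T$ be an arrangement on a path. Choose a finite $\frac12$-net of the unit sphere of each $L_t$. List all these vectors as $u_j\in L_{t(j)}$, and fix weights $w_j>0$ with sum one.

We construct a basis $(e_i)$ of $\mathcal V$, with labels $\tau(i)$, such that

$$e_i\in L_{\tau(i)},\qquad \operatorname{span}\{e_i:\tau(i)\le t\}=L_1+\dots+L_t,\qquad \sum_ie_ie_i^T=\sum_jw_ju_ju_j^T.\tag{3.4}$$

This is a Cholesky factorization without fill-in. Start with $W_t=\sum_{t(j)=t}w_ju_ju_j^T$, which is positive definite on $L_t$. Choose a basis of $L_T$ that is orthonormal for $W_T^{-1}$ and extends a basis of $L_T\cap L_{T-1}$. The outer products of its vectors sum to $W_T$. Add the outer products belonging to $L_T\cap L_{T-1}$ to $W_{T-1}$, and give the other vectors the label $T$. Continue with $T-1,\dots,1$, taking $L_0=\{0\}$.

Write $u=\sum_ic_i(u)e_i$. If $u\in L_t$, then $c_i(u)=0$ for $\tau(i)>t$. Moreover, for $s\le t$,

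$$u^{s}:=\sum_{\tau(i)\le s}c_i(u)e_i\ \in\ (L_1+\dots+L_s)\cap(L_s+\dots+L_T)=L_s.\tag{3.5}$$

Define masses

$$\mu_t=\sum_{t(j)=t}w_j+\sum_{\tau(i)=t}|e_i|^2.$$

Their total is $2$, by taking traces in (3.4). For $l\in\mathbb Z$, put

$$J(t,l)=\{i:\ \tau(i)\le t,\ 2^{l-1}<\mu[\tau(i),t]\le2^l\},$$

and define a seminorm on $L_t$ by

$$\sigma_t(u)=\sum_{l}2^{l/2}\Big(\sum_{i\in J(t,l)}c_i(u)^2\Big)^{1/2}.$$

It measures how strongly changes at earlier nodes can affect $u$.

**Lemma 3.2** $\ \sum_jw_j\sigma_{t(j)}(u_j)\le34\kappa$.

*Proof* By (3.4), the matrix $K=(\sqrt{w_j}\,c_i(u_j))_{j,i}$ has orthonormal columns. By (3.5), its submatrix with $t(j)\ge s$ and $\tau(i)\le s$ has rank at most $\kappa$. That submatrix therefore has nuclear norm at most $\kappa$.

Put $\xi_t=\mu[1,t]$ and $\xi_0=0$. For $\xi_{s-1}<\xi<\xi_s$, let $K(\xi,l)$ be the block of $K$ whose rows and columns satisfy

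$$2^{l-3}<\xi_{t(j)}-\xi\le2^{l-2},\qquad 2^{l-2}<\xi-\xi_{\tau(i)-1}\le2^l.$$

All these blocks lie in the submatrix above. Blocks whose indices $l$ have the same parity use disjoint rows and disjoint columns, so their nuclear norms sum to at most $\kappa$. Consequently their Frobenius norms satisfy

$$\sum_l\|K(\xi,l)\|_F\le2\kappa.\tag{3.6}$$

Fix $l$, and consider only indices $j$ with $J(t(j),l)\ne\emptyset$. Such a $j$ is a row of $K(\xi,l)$ for $\xi$ in a subinterval of $(0,2)$ of length $2^{l-3}$. For those $\xi$, all indices in $J(t(j),l)$ are columns of the block. Also $\mu_{t(j)}\le2^l$, so the rows under consideration in any one block have total weight at most $2^l+2^{l-3}$.

The Cauchy–Schwarz inequality now gives

$$\sum_jw_j2^{l/2}\Big(\sum_{i\in J(t(j),l)}c_i(u_j)^2\Big)^{1/2}\le 8\sqrt{9/8}\int_0^2\|K(\xi,l)\|_F\,d\xi .$$

Sum over $l$, and use (3.6) and $32\sqrt{9/8}<34$. □

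*Proof of Theorem 3.1(i)* Let $N\ge1$ be an integer and $\theta\ge1$, both to be chosen. Take $\rho$ as in (3.1), and write $P_t=P_{L_t}$ and $P_0=0$.

*Step 1: nested repairs.* Put $\phi_t=\|GP_t\|^2/\rho^2$ if $\|GP_t\|>\rho$, and $\phi_t=0$ otherwise. With $M$ as in Lemma 3.1, let

$$\Omega_q=\{t:M_t\ge4^{-q}\},\qquad q=0,\dots,N-1.$$

Let $s_q(t)$ be the largest $s\le t$ outside $\Omega_q$, or $0$ if there is none. Then $\|GP_{s_q(t)}\|\le\rho$. Define linear maps by

$$Y_qe_i=GP_{s_q(\tau(i))}e_i,\qquad Y^w=\frac1N\sum_qY_q.$$

If $\tau(i)\notin\Omega_q$, then $Y_qe_i=Ge_i$. Otherwise,

$$|(Y_q-G)e_i|^2\le4\rho^2(1+\phi_{\tau(i)})|e_i|^2.\tag{3.7}$$

*Step 2: the sure bound.* Let $u\in L_t$ and $s=s_q(t)$. We have $s_q(t')=s$ for $s<t'\le t$, and $P_su^s=u^s$ by (3.5). Hence

$$Y_qu=GP_su+\sum_{\tau(i)\le s}c_i(u)(Y_q-G)e_i.\tag{3.18}$$

The first term has norm at most $\rho|u|$.

To estimate the sum, fix $l$ with $J(t,l)\neq\emptyset$. Let $I$ be the longest interval ending at $t$ with $\mu(I)\le2^l$, and put $M_I=\min_IM$. Indices from $J(t,l)$ can occur in the sum only if $s\in I$, and then $4^qM_I<1$. By (3.7) and Lemma 3.1,

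$$\sum_{\tau(i)\in I}|(Y_q-G)e_i|^2\le4\rho^2\Big(\mu(I\cap\Omega_q)+\sum_{t'\in I}\mu_{t'}\phi_{t'}\Big)\le20\rho^2\,2^l\,4^qM_I.$$

The square roots of the right side form a geometric progression in $q$. Their sum over the $q$ with $4^qM_I<1$ is at most $9\rho\,2^{l/2}$, independently of $N$. Apply Cauchy–Schwarz on each $J(t,l)$, sum over $l$, and average over $q$. This yields

$$|Y^wu|\le\rho|u|+\frac{9\rho}{N}\sigma_t(u).\tag{3.9}$$

*Step 3: the mean error.* By (3.4), (3.7) and Lemma 3.1,

$$\sum_jw_j|(Y_q-G)u_j|^2=\sum_i|(Y_q-G)e_i|^2\le4\rho^2(2\cdot4^q+1)\sum_t\mu_t\phi_t.$$

Using (3.2) and convexity, we obtain

$$\sum_jw_j\,\mathbb E|(Y^w-G)u_j|^2\le\zeta:=30\cdot4^N\rho^2e^{-\theta^2/2}.\tag{3.10}$$

*Step 4: removing the weights.* The seminorms depend on $w$ but not on $G$. Define a deterministic vector $h(w)$ by

$$h_j(w)=\frac{\sigma^w_{t(j)}(u_j)}{34\kappa}+\frac{\mathbb E|(Y^w-G)u_j|^2}{\zeta}.$$

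Lemma 3.2 and (3.10) give $w^Th(w)\le2$.

Some finite convex combination of the vectors $h(w)$ has all entries below $3$. If not, separation gives a probability vector $\pi$ with $\pi^Th(w)\ge3$ for all $w$. Choosing a positive probability vector $w\ge\frac34\pi$ then gives $2\ge9/4$.

Let $Y$ be the corresponding convex combination of the maps $Y^w$. A seminorm bounded on a $\frac12$-net is bounded by twice that amount on the sphere. Apply this to the averaged $\sigma_t$ and to the root-mean-square error. With (3.9), we get for all $u\in L_t$

$$|Yu|\le\rho\Big(1+\frac{1836\kappa}{N}\Big)|u|,\qquad \mathbb E|(Y-G)u|^2\le12\zeta|u|^2.$$

Take $N=\lceil6000\kappa/\varepsilon\rceil$. Then take $\theta^2=C'\kappa/\varepsilon$, with the absolute constant $C'$ so large that $1440\cdot4^Ne^{-\theta^2/2}\le\varepsilon^2$. For $r\ge C\kappa/\varepsilon^3$ we have $\rho\le1+\varepsilon/3$, and (3.3) follows. □

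*Proof of Theorem 3.1(ii)* We use the standard balanced splitting of a tree into subtrees, called *pieces*, starting from the whole tree.

If a piece $I$ has at most two boundary edges, remove a centroid $v(I)$. If it has three, remove the median $v(I)$ of their inner endpoints. The components are the next pieces. In the first case they have at most half the size and at most three boundary edges. In the second case they have at most two boundary edges. Thus each node lies in at most $D=2\log_2T+2$ pieces.

Let $S_I$ be the sum of the spaces $L_v\cap L_{v'}$ over the boundary edges $vv'$ of $I$. Put $K_I=S_I+L_{v(I)}$. Then $\dim K_I\le4\kappa$, and $S_{I'}\subseteq K_I$ for each child $I'$ of $I$.

Set $\rho=1+(2\sqrt\kappa+\theta)/\sqrt r$, and call $I$ *bad* if $\|GP_{K_I}\|>\rho$. If $v$ lies in a maximal bad piece $I$, define $Y=GP_{S_I}$ on $L_v$. Otherwise define $Y=G$ on $L_v$.

These maps agree across every edge, so Lemma 2.3(i) joins them. Each has norm at most $\rho$, since a maximal bad piece either has a good parent or has $S_I=\{0\}$. For a unit vector $u\in L_v$, Cauchy–Schwarz and (3.1) give

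$$\mathbb E|(Y-G)u|^2\le\sum_{I\ni v}\mathbb E\big[|G(u-P_{S_I}u)|^2;\ I\text{ bad}\big]\le\sqrt3\,De^{-\theta^2/4}.$$

Choose $\theta^2=4\ln(2D/\varepsilon^2)$. The hypothesis on $r$ gives $\rho\le1+\varepsilon$. □

## 4 Duality for every objective

We now derive an approximate convexity theorem, which takes the place of Dines' theorem, and then the duality results.

**Theorem 4.1** (Convexity Theorem) *Assume (A), and let $0<\varepsilon\le1$. If $r$ satisfies (1.1), then*

$$\mathcal S\subseteq\operatorname{conv}\mathcal S_r+\varepsilon(\mathcal S-\mathcal S).$$

*Proof* Take the arrangement of Lemma 2.2, of dimension $\kappa$, for whichever term of (1.1) is smaller. Identify symmetric matrices with range in $E$ with quadratic forms on $E^*$. Call two such forms *equivalent* if they agree on every $L_v$. Equivalent matrices have the same diagonal, the same row $0$, and the same entries on edges of $\mathcal G$. Hence a positive semidefinite matrix equivalent to a member of $\mathcal S$ belongs to $\mathcal S$.

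It suffices to prove the following. Every positive semidefinite form $Z$ on $E^*$ can be written as

$$Z=\bar Z+\varepsilon(Z_2-Z_1),\tag{4.1}$$

where $Z_1,Z_2$ are positive semidefinite and equivalent to $Z$, and $\bar Z$ is a convex combination of such forms of rank at most $r$. Since diagonals are preserved, Carathéodory's theorem shows that this property passes to limits. We may therefore assume that $Z$ is positive definite, and use it as the Euclidean structure of $E^*$.

Put $\eta=\varepsilon/4$. Apply Theorem 3.1 with accuracy $\eta$ and target dimension $r-\kappa$. The form $(1+\eta)^{-2}\mathbb E|Yu|^2$ is a finite convex combination of forms $|Y'u|^2$, where each $Y'$ maps into $\mathbb R^{r-\kappa}$ and is a contraction on every $L_v$.

For each $Y'$, apply Lemma 2.3(ii) to $Z(u)-|Y'u|^2$. The resulting form $|Y'u|^2+|Vu|^2$ has rank at most $r$ and is equivalent to $Z$. Let $\bar Z$ be the same convex combination of these forms.

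Set $R(u)=\mathbb E|(Y-G)u|^2$. For every $u\in E^*$,

$$Z(u)=\mathbb E|Gu|^2\le(1+\eta)\mathbb E|Yu|^2+(1+\eta^{-1})R(u)\le(1+\eta)^3\bar Z(u)+(1+\eta^{-1})R(u).$$

It follows that both forms

$$R_2=3\eta Z+R/\eta,\qquad R_1=\bar Z-Z+R_2$$

are positive semidefinite. They are equivalent to each other, and by (3.3) they are at most $4\eta Z=\varepsilon Z$ on every $L_v$.

Lemma 2.3(ii) gives a positive semidefinite form $R_0$ equivalent to $\varepsilon Z-R_2$. Then $Z_1=(R_1+R_0)/\varepsilon$ and $Z_2=(R_2+R_0)/\varepsilon$ satisfy (4.1). □

**Theorem 4.2** (Duality Theorem) *Assume (A), let $0<\varepsilon\le1$, and let $r$ satisfy (1.1). Then $(QP_r)$ is feasible and, for every quadratic objective $f$,*

$$0\le v(QP_r)-v(DP)\le\varepsilon\Delta_r.$$

*Proof* Feasibility follows from (A), and the first inequality follows from Lemma 2.1.

Let $\Delta$ be the maximum minus the minimum of $\operatorname{tr}(\tilde AZ)$ over $\mathcal S$. After enlarging $C$, apply Theorem 4.1 with $\varepsilon/3$ to a minimizer and to a maximizer. The minimum and the maximum over $\mathcal S_r$ are then within $\varepsilon\Delta/3$ of those over $\mathcal S$. Hence $\Delta_r\ge\Delta/3$, and $v(QP_r)-v(DP)\le\varepsilon\Delta/3\le\varepsilon\Delta_r$. □

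No constraint qualification was used, so quadratic equalities may be included as pairs of inequalities. It is essential that the linear equalities are not relaxed. For $\min\{-x^2:x^2\le1,\ x=0\}$ we have $v(QP_r)=\Delta_r=0$ for all $r$, whereas the standard Lagrangian dual has value $-1$.

For convex constraints, a quantitative Slater condition lets us return to scalar variables. Put

$$\omega=\min\{\mathrm{pw}+1,\ \mathrm{tw}+\ln\ln(\nu+15)\}.$$

**Corollary 4.1** *Assume (A). Suppose that each $g_i$ is convex on $H^{-1}(d)$ and is scaled so that $g_i\ge-1$ there. Suppose also that some $x^0\in H^{-1}(d)$ satisfies $g_i(x^0)\le-\delta$ for all $i$, where $0<\delta\le1$. Then, for every quadratic objective, $(DP)$ attains its maximum and*

$$0\le v(QP)-v(DP)\le\frac{C\omega}{\delta}\,\Delta_1.$$

*Proof* Attainment follows from Slater's condition for the semidefinite program of Lemma 2.1.

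Let $(x,y_2,\dots,y_r)$ be feasible for $(QP_r)$, and let $y$ be any one of the $y_l$. By convexity, $x$ is feasible for $(QP)$, and $\tau^2:=y^TB_iy\le-g_i(x)\le1$. On $H^{-1}(d)$, the function $\sqrt{1+g_i}$ is the norm of an affine map. With $z=(x+x^0)/2$ and $s=\sqrt\delta/2$, the triangle inequality gives

$$\sqrt{1+g_i(z\pm sy)}\le\tfrac12\sqrt{1-\tau^2}+\tfrac12\sqrt{1-\delta}+s\tau\le1-\tfrac14(\tau-\sqrt\delta)^2\le1.$$

So $z$ and $z\pm sy$ are feasible for $(QP)$. Since

$$s^2y^TAy=\tfrac12\big(f(z+sy)+f(z-sy)\big)-f(z),$$

we obtain $|y^TAy|\le4\Delta_1/\delta$. Therefore

$$v(QP)-v(QP_r)\le4r\Delta_1/\delta,\qquad \Delta_r\le(1+8r/\delta)\Delta_1.$$

Apply Theorem 4.2 with $\varepsilon=1$ and $r=\lceil C\omega\rceil$. □

**Example 4.1** The factor $1/\delta$ is necessary. For $0<\eta\le\frac12$, consider

$$\min\{-(x_1-x_2)^2/4:\ x_1^2\le1,\ x_2^2\le1,\ x_1+x_2=2(1-\eta)\}.$$

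Here $\delta=1-(1-\eta)^2$, $v(QP)=-\eta^2$ and $\Delta_1=\eta^2$. The point $x=(1-\eta,1-\eta)$, $y_2=\sqrt\delta\,(1,-1)$ is feasible at order two, so $v(DP)\le-\delta$. The gap is thus at least $\Delta_1/\delta$.

## 5 Quadratic programs of small and large width

In this section we give a class of problems with dimension-free bounds, and then show that the dependence on width is necessary.

### 5.1 Multistage and trust-region problems

Let $x=(z_1,\dots,z_T)$, where $z_t\in\mathbb R^s$ collects the state and control at stage $t$. Suppose that every $B_i$ is block tridiagonal. Allow, for each $t$, at most $s$ linear equalities in $(z_t,z_{t+1})$, together with $p_0$ arbitrary linear equalities in total.

This class includes time-varying linear or quadratic dynamics, nonconvex stage constraints, and trust-region constraints on the whole trajectory.

**Corollary 5.1** *For such problems satisfying (A), the conclusion of Theorem 4.2 holds whenever $r\ge C(s+p_0)/\varepsilon^3$. Under the hypotheses of Corollary 4.1,*

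$$v(QP)-v(DP)\le C(s+p_0)\Delta_1/\delta.$$

*Neither bound depends on $T$ or $m$.*

*Proof* Let bag $t$ contain $z_t$, $z_{t+1}$, their equalities, and the $p_0$ additional equalities. This shows that $\mathrm{pw}<3s+p_0$. □

### 5.2 Lower bounds for every graph

For a nonempty graph $\mathcal G$, let $\gamma(\mathcal G)$ be the supremum of $v(DP)/v(QP)$ over all problems

$$\min\{-x^TFx:\ x^TB_ix\le1,\ i=1,\dots,m\},\qquad 0\ne F\succeq0,\quad B_i\succ0,\tag{5.1}$$

whose constraint graph is contained in $\mathcal G$. These problems have $\delta=1$, so Corollary 4.1 gives $1\le\gamma(\mathcal G)\le C\omega$.

They also satisfy $\Delta_r=-v(QP_r)\le-r\,v(QP)$. Hence any order $r$ at which the conclusion of Theorem 4.2 holds for all of them must satisfy

$$r\ge\gamma(\mathcal G)/(1+\varepsilon).\tag{5.2}$$

**Theorem 5.1**

(i) *The complete graph on $k+1$ vertices has $\gamma\ge k+1$. Thus, among constraints of pathwidth $k$, the worst ratio in (5.1) has order exactly $k+1$. For fixed $\varepsilon$, so does the least sufficient order $r$.*

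(ii) *Every graph satisfies $\gamma(\mathcal G)\ge c\,\mathrm{tw}^{1/10}$.*

(iii) *Every planar graph satisfies $c\,\mathrm{tw}\le\gamma(\mathcal G)\le C(\mathrm{tw}+\ln\ln(\nu+15))$.*

*Proof* Let $0<\eta<1$. On $\mathbb R^q$, minimize $-|z|^2$ subject to

$$(u^Tz)^2+\eta|z|^2\le1,\qquad u\text{ in a finite }\eta\text{-net of the unit sphere}.\tag{5.3}$$

Feasible points have $|z|\le1/(1-\eta)$, while the relaxation admits the second-moment matrix $I/(1+\eta)$. The ratio is therefore at least $q(1-\eta)^2/(1+\eta)$. Letting $\eta\to0$ proves (i), in view of (5.2) and Section 4.

Next, suppose that $Q\succeq0$ has its graph in $\mathcal G$. Consider constraints with graph in $\mathcal G$ that are positive definite on $\ker Q$, and replace each $B_i$ by $B_i+tQ$. These matrices are positive definite for large $t$. As $t\to\infty$, their compact feasible sets decrease to the feasible set within $\ker Q$, and every relaxed solution supported on $\ker Q$ remains feasible. Hence the ratio of the problem restricted to $\ker Q$ is a lower bound for $\gamma(\mathcal G)$.

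In particular, $\gamma$ cannot increase on passing to a minor. Indeed, choose $Q$ so that its kernel consists of the vectors that are constant on each contracted set and zero on the deleted vertices.

We now realize (5.3) on a planar graph, by a construction in the spirit of [11]. Take variables $x_{ij}$ for $0\le i\le j\le q$, and $x'_{ij}$ for $0\le i<j<q$. Let $Q$ be the sum of the squared residuals of

$$x_{ii}=0,\qquad x'_{ij}=x_{ij}-x_{i+1,j},\qquad x'_{ij}=x_{i,j+1}-x_{i+1,j+1}.$$

Its graph lies in a square grid with an extra vertex in each bounded face, joined to the corners of that face. It is therefore a minor of the $(3q+1)\times(3q+1)$ grid.

The kernel of $Q$ is parametrized by $x_{ij}=z_j-z_i$, with $z_0=0$ and $z\in\mathbb R^q$. The squares $(z_j-z_i)^2$ span all quadratic forms in $z$. Each constraint in (5.3) is thus the restriction to $\ker Q$ of a diagonal form. Consequently every graph containing the $(3q+1)\times(3q+1)$ grid as a minor has $\gamma\ge q$.

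A graph of treewidth at least $Cg^{10}$ has a $g\times g$ grid minor [9]. For planar graphs, treewidth $6g$ suffices [25]. This proves (ii) and, with Corollary 4.1, also (iii). □

## References

1. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: Quadratic forms on graphs. Invent. Math. **163**, 499–522 (2006)
2. Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one generated cones. Math. Oper. Res. **48**, 100–126 (2023)
3. Bandeira, A.S., Kennedy, C., Singer, A.: Approximating the little Grothendieck problem over the orthogonal and unitary groups. Math. Program. **160**, 433–475 (2016)
4. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
5. Beck, A.: Quadratic matrix programming. SIAM J. Optim. **17**, 1224–1238 (2007)
6. Boyd, S., Doyle, J.: Comparison of peak and RMS gains for discrete-time systems. Syst. Control Lett. **9**, 1–6 (1987)
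7. Briët, J., de Oliveira Filho, F.M., Vallentin, F.: Grothendieck inequalities for semidefinite programs with rank constraint. Theory Comput. **10**, 77–105 (2014)
8. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
9. Chuzhoy, J., Tan, Z.: Towards tight(er) bounds for the excluded grid theorem. J. Combin. Theory Ser. B **146**, 219–265 (2021)
10. Coifman, R.R., Rochberg, R.: Another characterization of BMO. Proc. Am. Math. Soc. **79**, 249–254 (1980)
11. Colin de Verdière, Y.: Multiplicities of eigenvalues and tree-width of graphs. J. Combin. Theory Ser. B **74**, 121–146 (1998)
12. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
13. Dines, L.L.: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494–498 (1941)
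14. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl. **58**, 109–124 (1984)
15. Jeyakumar, V., Li, G.: Regularized Lagrangian duality for linearly constrained quadratic optimization and trust-region problems. J. Glob. Optim. **49**, 1–14 (2011)
16. Kojima, M., Kim, S., Arima, N.: Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823
17. Laurent, M., Varvitsiotis, A.: A new graph parameter related to bounded rank positive semidefinite matrix completions. Math. Program. **145**, 291–325 (2014)
18. Lemaréchal, C., Oustry, F.: SDP relaxations in combinatorial optimization from a Lagrangian viewpoint. In: Advances in Convex Analysis and Global Optimization, pp. 119–134. Kluwer, Dordrecht (2001)
19. Madani, R., Sojoudi, S., Fazelnia, G., Lavaei, J.: Finding low-rank solutions of sparse linear matrix inequalities using convex optimization. SIAM J. Optim. **27**, 725–758 (2017)
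20. Mei, S., Misiakiewicz, T., Montanari, A., Oliveira, R.I.: Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In: Proceedings of COLT (2017)
21. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
22. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
23. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
24. Pisier, G.: Factorization of Linear Operators and Geometry of Banach Spaces. American Mathematical Society, Providence (1986)
25. Robertson, N., Seymour, P., Thomas, R.: Quickly excluding a planar graph. J. Combin. Theory Ser. B **62**, 323–348 (1994)
26. So, A.M.-C., Ye, Y., Zhang, J.: A unified theorem on SDP rank reduction. Math. Oper. Res. **33**, 910–920 (2008)
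27. Tseng, P.: Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation. SIAM J. Optim. **14**, 268–283 (2003)
28. The Grothendieck landscape for a class of SDPs. Preprint, arXiv:2612.40367
29. Transportation cost spaces on Laakso graphs have uniform cotype 2. Preprint, arXiv:2612.21110
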